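\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Extremal copositive matrices with minimal zero supports of prescribed cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hildebrand proved that an extremal copositive matrix with unit diagonal has entries in $\{-1,0,1\}$ if all its minimal zero supports have cardinality two. We extend this theorem to arbitrary supports. For every $k \geq 2$ we determine which copositive matrices $B$ with unit diagonal can be enlarged to an extremal matrix so that all new minimal zero supports have cardinality $k$. If $k = 2$ and $B$ has at least one larger minimal zero support, then it is necessary and sufficient that the entries of $B$ lie in $[-1,1]$ and in the field generated by the coordinate ratios of its minimal zeros. If $k \geq 3$, then the only condition is that the entries lie in $[-1,1]$. The enlarged matrix can always be chosen exposed. As a consequence, recognizing extremal copositive matrices is DP-complete.
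\end{abstract}

\section{Introduction}

The \emph{copositive cone} ${\cal C}^n$ consists of the real symmetric $n \times n$ matrices whose quadratic form is nonnegative on $\mathbb R_+^n$. Many hard non-convex problems become linear over this cone, see the survey \cite{Duer}, and testing membership in it is co-NP-complete \cite{MK}.

A non-zero matrix $A \in {\cal C}^n$ is \emph{extremal} if the ray $\mathbb R_+A$ is a face of ${\cal C}^n$. It is \emph{exposed} if this ray is the intersection of ${\cal C}^n$ with a supporting hyperplane, which is a stronger property. The extremal matrices have been classified for $n \leq 6$ \cite{H5,AHD}. For general $n$, those with unit diagonal and entries $\pm1$ were described by Haynsworth and Hoffman \cite{HH}, and those with entries in $\{-1,0,1\}$ by Hoffman and Pereira \cite{HP}; see \cite{BV} for recent work on the latter class. Dickinson and de Zeeuw \cite{DZ} obtained many further examples from graphs. Baumert \cite{Baumert} and, recently, Kostyukova and Tchemisova \cite{KT} gave ways to enlarge a matrix which is already extremal.

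A \emph{zero} of $A \in {\cal C}^n$ is a vector $u \in \mathbb R_+^n \setminus \{0\}$ with $u^TAu = 0$, and its \emph{support} is the set $\{i : u_i > 0\}$. A zero is \emph{minimal} if its support is inclusion-minimal among the supports of zeros. A minimal zero is determined by its support up to a positive factor \cite{Hmin}, and we do not distinguish proportional ones. Call a minimal zero \emph{long} if its support has at least three elements. Hildebrand \cite{H2} proved that an extremal matrix with unit diagonal and no long zero has entries in $\{-1,0,1\}$. The converse is elementary.

In this note we find what replaces this restriction when long zeros are present. Let $B$ be copositive with unit diagonal; any positive diagonal can be brought to this form by scaling. If $B$ has a long zero, let $K(B)$ be the subfield of $\mathbb R$ generated by the ratios $u_i/u_j$, where $u$ runs through the long zeros of $B$ and $i,j$ through the support of $u$. If $B$ has no long zero, put $K(B) = \{-1,0,1\}$. A \emph{$k$-extension} of $B$ is a copositive matrix $A$ with unit diagonal which has $B$ as a principal submatrix, and whose minimal zero supports are either contained in the index set of $B$ or of cardinality exactly $k$.

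Our main result, Theorem \ref{main}, says that $B$ has an extremal 2-extension if and only if its entries lie in $K(B) \cap [-1,1]$, and that for $k \geq 3$ it has an extremal $k$-extension if and only if its entries lie in $[-1,1]$. Since every matrix is a 2-extension of itself, this contains Hildebrand's theorem. It also shows that the hypothesis of that theorem admits no exception: every strictly copositive matrix with unit diagonal and algebraic entries in $[-1,1]$ occurs inside an extremal matrix having one minimal zero support of cardinality three and all others of cardinality two.

Necessity of the conditions is easy, and the work lies in constructing the extensions. The construction uses the weight shifting argument of Motzkin and Straus \cite{MS} and the completion of partial copositive matrices by ones, due to Hogben, Johnson and Reams \cite{HJR}. The rows added in its last step are modelled on the graph matrices of \cite{HH,DZ}. For necessity we rely, as does \cite{H2}, on the following criterion of Dickinson and Hildebrand \cite[Theorem 17]{DH}.

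\begin{theorem} \label{criterion}
A matrix $A \in {\cal C}^n$ is extremal if and only if the symmetric matrices $X$ satisfying
\begin{equation} \label{system}
(Xu)_i = 0 \quad \mbox{for all minimal zeros $u$ of $A$ and all $i$ with } (Au)_i = 0
\end{equation}
form a space of dimension one. \qed
\end{theorem}

\section{Main result}

We first prove necessity, then construct the extensions, and finally state the theorem and its consequences.

Matrices are indexed by arbitrary finite non-empty sets, $A_I$ is the principal submatrix on $I$, and the $e^i$ are the standard basis vectors. If $I$ is the support of a zero $u$ of a copositive matrix $A$, then $u_I$ is an interior minimizer of the form $A_I$ on the orthant. Hence $A_I$ is positive semi-definite and $A_Iu_I = 0$. The zero is minimal if and only if $\dim\ker A_I = 1$ \cite{Hmin}. If $A$ has unit diagonal, then its minimal zeros which are not long are the vectors $e^i + e^j$ with $A_{ij} = -1$.

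We call a copositive matrix \emph{normalized} if it has unit diagonal and entries in $[-1,1]$. The lower bound is automatic. A set $I$ is a \emph{clique} of a matrix $M$ if $M_{ij} < 1$ for all distinct $i,j \in I$, and it is \emph{flat} if $M_{ij} = 1$ for all $i,j \in I$. The next lemma is standard.

\begin{lemma} \label{clique}
(a) A symmetric matrix $M$ with unit diagonal and entries at most $1$ is copositive if and only if $M_I$ is copositive for every clique $I$. In this case every minimal zero support is a clique.

(b) An extremal copositive matrix $A$ with unit diagonal is normalized.
\end{lemma}

\begin{proof}
(a) Let $x \geq 0$, and suppose $x_i,x_j > 0$ and $M_{ij} = 1$ for some $i \neq j$. The form $M$ is affine along the line $x + \mathbb R(e^i - e^j)$. So at one of the two points where this line leaves the orthant its value is at most $x^TMx$. That point is non-zero and has a strictly smaller support. Both assertions follow.

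(b) Suppose $A_{ij} > 1$, and obtain $A'$ from $A$ by lowering $A_{ij}$ and $A_{ji}$ to $1$. For $x \geq 0$ the same shift gives $y \geq 0$ with $y_iy_j = 0$ and $x^TA'x \geq y^TA'y = y^TAy \geq 0$. Hence $A = A' + (A - A')$ is a sum of two non-proportional copositive matrices, a contradiction.
\end{proof}

\begin{lemma} \label{necessary}
The entries of an extremal copositive matrix $A$ with unit diagonal lie in $K(A)$.
\end{lemma}

\begin{proof}
By Theorem \ref{criterion} the solutions of \eqref{system} are the multiples of $A$. If $A$ has a long zero, scale each minimal zero to have a coordinate equal to $1$. Then \eqref{system} has coefficients in the field $K(A)$. It therefore has a non-zero solution $X$ over this field, and $A = X/X_{11}$.

The remaining case is the theorem of \cite{H2}. Here the equations read $X_{il} + X_{jl} = 0$ with $A_{il} + A_{jl} = 0$. The matrix $(A_{ij}^3)$ solves them and has unit diagonal, so $A_{ij}^3 = A_{ij}$ for all $i,j$.
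\end{proof}

We turn to the construction. It proceeds in steps, which is legitimate because a $k$-extension of a $k$-extension is a $k$-extension. Let $M$ and $P$ be normalized matrices on index sets $V$ and $W$ which agree on $V \cap W$. To \emph{glue} $P$ to $M$ means to form the matrix on $V \cup W$ which contains both and has all other entries equal to $1$. Each of its cliques lies in $V$ or in $W$. By Lemma \ref{clique} it is normalized, and its minimal zeros are those of $M$ and those of $P$.

For a copositive matrix $A$, let $F(A)$ be the set of copositive matrices $X$ with $u^TXu = 0$ for all zeros $u$ of $A$. This face is cut out by the supporting hyperplane $\sum_u u^TXu = 0$, where the sum is over finitely many zeros whose products $uu^T$ span the products of all zeros. Hence $A \neq 0$ is exposed if $F(A) = \mathbb R_+A$. Note also that $X \in F(A)$ implies $X_V \in F(A_V)$. Thus a linear relation which holds on $F(M)$ persists in all extensions of $M$.

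\begin{lemma} \label{kernel}
Let $A$ be normalized, let $I$ be the support of a zero of $A$, and let $X \in F(A)$. Then $\ker A_I \subset \ker X_I$. In particular, if $i,j \in I$ and $A_{ij} = \pm1$, then $X_{il} = A_{ij}X_{jl}$ for all $l \in I$.
\end{lemma}

\begin{proof}
Every positive vector in $\ker A_I$ is a zero of $X_I$ with full support, and hence lies in $\ker X_I$. These vectors form a non-empty open subset of $\ker A_I$, so they span it. The second claim follows from $e^i - A_{ij}e^j \in \ker A_I$.
\end{proof}

The next lemma forces two equal submatrices to remain equal throughout the face.

\begin{lemma} \label{tie}
Let $M$ be normalized, let $I,J$ be supports of zeros of $M$, not necessarily distinct, and let $\sigma: I \to J$ be a bijection with $M_{\sigma(i)\sigma(j)} = M_{ij}$ for all $i,j \in I$. Suppose that all minimal zero supports of $M_I$ have cardinality $k$. Then $M$ has a normalized $k$-extension $A$ with $3|I|$ new indices such that
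\[ X_{\sigma(i)\sigma(j)} = X_{ij} \qquad \mbox{for all } i,j \in I,\ X \in F(A). \]
Moreover, for every new position $(p,q)$ with $A_{pq} \neq 1$ there are $i,j \in I$ such that $X_{pq} = X_{ij}$ for all $X \in F(A)$.
\end{lemma}

\begin{proof}
Let $V$ be the index set of $M$. For $i \in I$ add new indices $i_1,i_2,i_3$, and write $i_0 = i$, $i_4 = \sigma(i)$, $I_r = \{i_r : i \in I\}$. Set $A_{i_rj_s} = M_{ij}$ for $|r-s| \leq 1$, and let all other new entries be $1$.

No clique meets both $V$ and $I_2$, or both $I_1$ and $I_3$. A clique meeting $I_1$ can meet $V$ only in $I_0$, and a clique meeting $I_3$ can meet $V$ only in $I_4$. Hence a clique not contained in $V$ lies in some $I_{r-1} \cup I_r$. It contains at most one copy of each $i \in I$, so its submatrix is a copy of a principal submatrix of $M_I$. By Lemma \ref{clique}, $A$ is a normalized $k$-extension.

If $z$ is a positive vector in $\ker M_I$, then $(z,z)$ is a zero of $A$ with support $I_{r-1} \cup I_r$. Since $A_{i_{r-1}i_r} = 1$, Lemma \ref{kernel} gives $X_{i_{r-1}j_{r-1}} = X_{i_rj_{r-1}} = X_{i_rj_r}$ for $r = 1,\dots,4$. This proves both claims.
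\end{proof}

These steps create many entries equal to $1$. The following lemma fixes all of them at once, together with all the entries it adds itself. We write $R_k$ for the $k \times k$ matrix with unit diagonal and off-diagonal entries $-1/(k-1)$. It is positive semi-definite, and its kernel is spanned by the all-ones vector.

\begin{lemma} \label{closure}
Let $k \geq 2$, and let $M$ be normalized with index set $V$. Let ${\cal U}$ be a family of flat subsets of $V$ which contains $\emptyset$ and all singletons, and such that every flat pair lies in a member of ${\cal U}$. Then $M$ has a normalized $k$-extension $A$, with $(2k-1)|{\cal U}|$ new indices and new entries in $\{1,-1/(k-1)\}$, with the following property. For every $X \in F(A)$ there is $\lambda$ such that $X_{ab} = \lambda A_{ab}$ at all positions, except possibly those with $a,b \in V$ and $|M_{ab}| < 1$.
\end{lemma}

\begin{proof}
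Consider the cycle $\mathbb Z_{2k-1}$, in which $i$ and $i+1$ are neighbours. Give the classes $\{0\},\{1,2\},\dots,\{2k-3,2k-2\}$ the colours $0,1,\dots,k-1$. A stable set, i.e., a set containing no two neighbours, has at most $k-1$ elements, and these have distinct colours. The set
\[ L_i = \{i+2,i+4,\dots,i+2k-2\} \]
is stable, has $k-1$ elements, and avoids $i$ and $i+1$.

The set of new indices is $W = \mathbb Z_{2k-1} \times {\cal U}$, and $(i,S)$ has the colour of $i$. Define a graph on $V \cup W$, without edges inside $V$, as follows:
\begin{itemize}
\item $v \in V$ and $(i,S)$ are adjacent if $v \in S$;
\item $(i,S)$ and $(j,T)$ are adjacent if their colours differ, unless $i,j$ are neighbours and $S \cap T \neq \emptyset$.
\end{itemize}
Let the new entries of $A$ be $-1/(k-1)$ on the edges and $1$ elsewhere. The vertex $o_p = (2p,\emptyset)$ has colour $p$ and is adjacent to all vertices of $W$ of other colours.

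A clique of $A$ contained in $W$ has at most $k$ elements, because its colours are distinct. A clique meeting both $V$ and $W$ contains only one $v \in V$, because the members of ${\cal U}$ are flat. Its other elements $(i,S)$ satisfy $v \in S$, so their first coordinates are distinct and form a stable set. This clique also has at most $k$ elements. In both cases the submatrix is a principal submatrix of $R_k$. By Lemma \ref{clique}, $A$ is a normalized $k$-extension.

Let $X \in F(A)$. Say that a set $Z$ of $k-1$ vertices \emph{links} distinct vertices $a,b \notin Z$ if $A_{ab} = 1$ and $A_{Z \cup \{a\}} = A_{Z \cup \{b\}} = R_k$. Then $e^a + e^b + 2\sum_{z \in Z}e^z$ is a zero of $A$, and Lemma \ref{kernel} gives
\begin{equation} \label{link}
X_{aa} = X_{ab} = X_{bb}, \qquad X_{az} = X_{bz} \quad (z \in Z).
\end{equation}
Every pair $a \neq b$ with $A_{ab} = 1$ is linked. Indeed, there are four cases.
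\begin{itemize}
\item If $a,b \in V$, choose $S \in {\cal U}$ containing both, and take $Z = L_0 \times \{S\}$.
\item If $a \in V$ and $b = (j,S)$ with $a \notin S$, choose $i$ such that $\{i,i+1\}$ contains the colour class of $j$, and take $Z = \{(l,\{a\}) : l \in L_i\}$.
\item If $a,b \in W$ have the same colour $p$, take $Z = \{o_q : q \neq p\}$.
\item If $a = (i,S)$, $b = (i+1,T)$ and $v \in S \cap T$, let $Z$ consist of $v$ and the $k-2$ vertices $(l,\{v\})$ with $l = i+3,i+5,\dots,i+2k-3$.
\end{itemize}
Each $o_p$ is linked to all of $V$ and to all other vertices of colour $p$. By \eqref{link} the diagonal of $X$ has a constant value $\lambda$, and $X_{ab} = \lambda$ whenever $A_{ab} = 1$. If $A_{ab} = -1$, then $X_{ab} = -\lambda$ by Lemma \ref{kernel} with $I = \{a,b\}$.

It remains to treat the edges. For $p \neq q$ put $y_{pq} = X_{o_po_q}$. Let $a,b \in W$ be adjacent, with colours $p,q$. Unless $a = o_p$, the set $\{b\} \cup \{o_r : r \neq p,q\}$ links $a$ and $o_p$. Hence $X_{ab} = X_{o_pb}$, and repeating the argument for $b$ gives $X_{ab} = y_{pq}$. Now let $v \in V$ be adjacent to $b = (j,S)$, where $j$ has colour $q$. Let $L$ be any stable set of size $k-1$ containing $j$, and let $p$ be the colour missing from $L$. Then $L \times \{S\}$ links $v$ and $o_p$, whence
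\begin{equation} \label{edge}
X_{vb} = X_{o_pb} = y_{pq}.
\end{equation}

Let $p,q \geq 1$ be distinct. The set $L_{2p-1}$ misses colour $p$, so it contains an element $j$ of colour $q$. This element also lies in $L_0$ or in $L_{-1}$, and both of these miss colour $0$. Applying \eqref{edge} in these two ways to $b = (j,\{v\})$ gives $y_{pq} = y_{0q}$. By symmetry $y_{0p} = y_{pq} = y_{0q}$. So $X$ has the same value $y$ on all edges. Finally, $\sum_p e^{o_p}$ is a zero of $A$, and Lemma \ref{kernel} gives $\lambda + (k-1)y = 0$.
\end{proof}

We now consider the case $k = 2$. For a function $f$ we write $f[A] = (f(A_{ij}))$.

\begin{lemma} \label{odd}
Every normalized matrix $M$ has a normalized 2-extension $A$, whose entries are entries of $M$ up to sign, such that every $X \in F(A)$ equals $f[A]$ for some odd function $f: \mathbb R \to \mathbb R$.
\end{lemma}

\begin{proof}
For each pair $\{a,b\}$ with $|M_{ab}| < 1$ take unit vectors $v_a,v_b$ with scalar product $M_{ab}$. Glue the Gram matrix of $v_a,v_b,-v_a,-v_b$ on $Q_{ab} = \{a,b,a',b'\}$, where $a',b'$ are new indices used for this pair only. The set $Q_{ab}$ is the support of a zero. Since $v_a,v_b$ are linearly independent, the minimal zero supports inside it are $\{a,a'\}$ and $\{b,b'\}$. Lemma \ref{kernel} yields the relations
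\begin{equation} \label{square}
X_{ab} = -X_{a'b} = -X_{ab'} = X_{a'b'}.
\end{equation}

Next consider any two such pairs $\{a,b\},\{c,d\}$, possibly equal, and any $\epsilon = \pm1$ with $M_{ab} = \epsilon M_{cd}$. Apply Lemma \ref{tie} to the bijection $Q_{ab} \to Q_{cd}$ which sends $(a,a',b,b')$ to $(c,c',d,d')$ if $\epsilon = 1$, and to $(c,c',d',d)$ if $\epsilon = -1$. Together with \eqref{square} this enforces $X_{ab} = \epsilon X_{cd}$. In particular, it enforces $X_{ab} = 0$ if $M_{ab} = 0$.

Finally apply Lemma \ref{closure} with $k = 2$ and the family of all flat sets of size at most two, and call the result $A$. Given $X \in F(A)$, there is an odd function $f$ with $f(1) = \lambda$ and $f(M_{ab}) = X_{ab}$ whenever $|M_{ab}| < 1$. The matrices $X$ and $f[A]$ agree wherever $A$ has the entry $\pm1$, by Lemma \ref{closure}. They agree at the other positions by \eqref{square} and the last claim of Lemma \ref{tie}.
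\end{proof}

The long zeros will serve to make $f$ linear. Let $B$ be normalized, and let $u$ be a long zero of $B$ with support $I$. Write $B_I$ as the Gram matrix of unit vectors $v_i$, $i \in I$, spanning a Euclidean space $E$ of dimension $|I|-1$. The map $w \mapsto (\langle v_i,w \rangle)_{i \in I}$ is an isomorphism of $E$ onto the hyperplane $\{y \in \mathbb R^I : \sum_i u_iy_i = 0\}$. Call $y$ \emph{admissible} for $u$ if it is the image of a vector $w$ with $\|w\| < 1$, or of one of the $v_j$. To such a pair $(u,y)$ we attach the equation
\begin{equation} \label{functional}
\sum_{i \in I} u_if(y_i) = 0.
\end{equation}
Let $T \subset [-1,1]$ be finite, with $0 \in T = -T$. We call $T$ \emph{rigid} if every odd function $f$ which satisfies \eqref{functional} for all long zeros $u$ and all admissible $y$ with coordinates in $T$ has the form $f(t) = ct$ on $T$.

\begin{lemma} \label{rigid}
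Let $B$ be normalized, with at least one long zero and with entries in $K = K(B)$. Then every finite subset of $K \cap [-1,1]$ lies in a rigid set.
\end{lemma}

\begin{proof}
For non-zero $x,x' \in [-1,1]$ write $x \sim x'$ if some rigid set contains both. The set $\{0,\pm x\}$ is rigid, and so is the union of two rigid sets with a common non-zero element. Hence $\sim$ is an equivalence relation, $x \sim -x$, and every finite subset of a class lies in a rigid set. It suffices to show that all non-zero elements of $K \cap [-1,1]$ are equivalent. We use the following rule.
\begin{itemize}
\item[$(*)$] If $y$ is admissible, $y_j \neq 0$, and all other non-zero coordinates of $y$ are equivalent to $x$, then $y_j \sim x$.
\end{itemize}
To see this, let $T$ be a rigid set containing $x$ and those other coordinates. If $f(t) = ct$ on $T$, then \eqref{functional} and $\sum_i u_iy_i = 0$ give $f(y_j) = cy_j$. So $T \cup \{\pm y_j\}$ is rigid.

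All sufficiently small $y$ with $\sum_i u_iy_i = 0$ are admissible, and there are finitely many long zeros. Hence there is $\delta \in (0,1)$ such that for $0 < |x|,|x'| < \delta$ the following hold:
\begin{itemize}
\item[(a)] $xu_i/u_j \sim x$ for every long zero $u$ and all $i,j$ in its support;
\item[(b)] if $x' \sim x$ and $x + x' \neq 0$, then $x + x' \sim x$.
\end{itemize}
For (a), apply $(*)$ to the vector whose only non-zero coordinates are $y_i = x$ and $y_j = -xu_i/u_j$. For (b), let $1,2,3$ be indices in the support of a long zero $u$. We have $x'u_1/u_2 \sim x$ by (a). Now apply $(*)$ successively to the vectors
\[ \Big(x,\ \frac{u_1}{u_2}x',\ -\frac{u_1}{u_3}(x+x')\Big), \qquad \Big(x+x',\ 0,\ -\frac{u_1}{u_3}(x+x')\Big), \]
padded with zeros.

Let $\Lambda$ consist of $0$ and all real $\kappa$ such that $\kappa x \sim x$ for all sufficiently small $x \neq 0$. This set contains $\pm1$ and is closed under products and inverses. By (b) it is closed under sums, so it is a field, and by (a) it contains $K$. From (b) we also get $x/N \sim x$ for $0 < |x| < \delta$ and every positive integer $N$. If $x,x' \in K$ and $0 < |x|,|x'| < \delta$, then $x'/x \in \Lambda$, so for large $N$
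\[ x \sim x/N \sim x'/N \sim x'. \]
Thus the non-zero elements of $K \cap (-\delta,\delta)$ lie in one class.

Fix a long zero with support $I$, and fix $j \in I$. The number $\rho = \max_{i \in I \setminus \{j\}}|B_{ij}|$ is less than $1$, because $I$ is a clique and contains no zero support of size two. For $t \in K \cap (0,1]$ the vector $w = tv_j$ gives the admissible vector $y = (tB_{ij})_{i \in I}$. Here $y_j = t$, while the other coordinates lie in $K$ and have absolute value at most $\rho t$. By $(*)$ and induction on $m$, our class contains all non-zero $t \in K \cap [-1,1]$ with $\rho^m|t| < \delta$. Since $\rho^m \to 0$, the lemma follows.
\end{proof}

\begin{lemma} \label{two}
A normalized matrix $B$ with entries in $K(B)$ has an exposed 2-extension.
\end{lemma}

\begin{proof}
If $B$ has no long zero, apply Lemma \ref{odd} and note that every odd function is linear on $\{-1,0,1\}$.

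Otherwise let $T$ be a rigid set containing the entries of $B$. There are finitely many admissible pairs $(u,y)$ with coordinates in $T$. For each one which comes from a vector $w$ with $\|w\| < 1$, put $\hat w = w + \sqrt{1 - \|w\|^2}\,e$, where $e$ is a unit vector orthogonal to $E$. Glue the Gram matrix of the vectors $v_i$, $i \in I$, and $\pm\hat w$, using two new indices. The linear relations among these vectors are spanned by $\sum_i u_iv_i = 0$ and $\hat w + (-\hat w) = 0$. Hence the only new minimal zero support has cardinality two, and the index set of the whole block is the support of a zero.

We obtain a normalized 2-extension $M$ of $B$ with entries in $T$. Let $A$ be the extension of $M$ from Lemma \ref{odd}, and let $X = f[A] \in F(A)$ with $f$ odd. By Lemma \ref{kernel}, $f$ satisfies \eqref{functional} for each of the pairs $(u,y)$: use the row of $\hat w$ if $\|w\| < 1$, and row $j$ if $w = v_j$. Hence $f(t) = ct$ on $T$. All entries of $A$ lie in $T$, so $X = cA$.
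\end{proof}

For $k \geq 3$ the new zeros can themselves carry the entries of $B$.

\begin{lemma} \label{three}
For $k \geq 3$, every normalized $B \in {\cal C}^n$ has an exposed $k$-extension of order $O(k^3n^2)$.
\end{lemma}

\begin{proof}
For each pair $\{a,b\}$ with $t = B_{ab} \in (-1,1)$ we do the following. Take a set $Z$ of $k-2$ new indices and unit vectors $v_z$, $z \in Z$, with mutual scalar products $-1/(k-1)$. They are linearly independent. Let $g$ be their sum, let $e$ be a unit vector orthogonal to them, and set
\[ v_a,v_b = -\sqrt{\frac{1+t}{2}}\,\frac{g}{\|g\|} \pm \sqrt{\frac{1-t}{2}}\,e. \]
Then $\langle v_a,v_b \rangle = t$ and $\langle v_a,v_z \rangle = \langle v_b,v_z \rangle = -s$, where
\begin{equation} \label{s}
s > 0, \qquad t = (k-1)(k-2)s^2 - 1.
\end{equation}
Up to a factor, the only linear relation among these $k$ vectors is $v_a + v_b + \gamma g = 0$, with $\gamma > 0$. Glue their Gram matrix on $I = \{a,b\} \cup Z$. Then glue $R_k$ on a set $J$ consisting of $Z$ and two more new indices. Both $I$ and $J$ are minimal zero supports of cardinality $k$. Apply Lemma \ref{tie} three times: to the permutation of $I$ which exchanges $a$ and $b$, and to two generators of the symmetric group of $J$. Altogether the pair $\{a,b\}$ receives $10k$ new indices, which we number from $1$ to $10k$.

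Let $M$ be the resulting $k$-extension. It has order $O(kn^2)$. The entry between new indices of different pairs is $1$, so the set $C_r$ of all new indices with number $r$ is flat. Let ${\cal U}$ consist of $\emptyset$, the singletons, the flat pairs of $B$, and the sets $\{v\} \cup \{w \in C_r : M_{vw} = 1\}$ for all indices $v$ of $M$ and all $r$. This family covers all flat pairs and has $O(k^2n^2)$ members. Lemma \ref{closure} gives a $k$-extension $A$ of order $O(k^3n^2)$.

Let $X \in F(A)$, and put $Y = X - \lambda A$ with $\lambda$ as in Lemma \ref{closure}. Then $Y$ has zero diagonal and satisfies all homogeneous linear relations valid on $F(A)$. Consider one pair $\{a,b\}$. The matrix $Y_J$ is invariant under all permutations of $J$, and its row sums vanish by Lemma \ref{kernel}. Hence $Y_J = 0$. By the same lemma $Y_I(1,1,\gamma,\dots,\gamma)^T = 0$. Row $z \in Z$ of this equation gives $Y_{az} + Y_{bz} = 0$. Since $Y_{az} = Y_{bz}$, both vanish. Row $a$ then gives $Y_{ab} = 0$, so $Y_I = 0$. By the last claim of Lemma \ref{tie} and by Lemma \ref{closure}, $Y$ vanishes at all remaining positions. Thus $F(A) = \mathbb R_+A$.
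\end{proof}

The lemmas combine to give the main result.

\begin{theorem} \label{main}
Let $B \in {\cal C}^n$ have unit diagonal, and let $k \geq 2$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] $B$ has an extremal $k$-extension.
\item[(ii)] $B$ has an exposed $k$-extension.
\item[(iii)] The entries of $B$ lie in $[-1,1]$, and if $k = 2$ they also lie in $K(B)$.
\end{itemize}
If these conditions hold and $k \geq 3$, the extension can be chosen of order $O(k^3n^2)$.
\end{theorem}

\begin{proof}
Lemmas \ref{two} and \ref{three} give (iii) $\Rightarrow$ (ii) and the bound on the order, and (ii) $\Rightarrow$ (i) is clear. Let $A$ be an extremal $k$-extension of $B$. It is normalized by Lemma \ref{clique}, and its entries lie in $K(A)$ by Lemma \ref{necessary}. If $k = 2$, then $A$ and $B$ have the same long zeros, so $K(A) = K(B)$. This proves (i) $\Rightarrow$ (iii).
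\end{proof}

The theorem also determines exactly which entries a given number of additional long zeros can support.

\begin{corollary} \label{few}
Let $B$ be normalized, let $m \geq 1$, and let $k_1,\dots,k_m \geq 3$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] $B$ is a principal submatrix of an extremal copositive matrix with unit diagonal which has exactly $m$ long zeros besides those of $B$, with supports of cardinalities $k_1,\dots,k_m$.
\item[(ii)] The entries of $B$ lie in a subfield of $\mathbb R$ generated by $K(B)$ and $\sum_j (k_j - 1)$ real numbers.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma \ref{necessary} gives (i) $\Rightarrow$ (ii). For the converse, split the generators into groups of sizes $k_j - 1$. For a group $\theta_2,\dots,\theta_k$ put $u = (1,\theta_2,\dots,\theta_k)$, and consider the linear system
\[ \sum_{j \neq i}(c_i + c_j) = u_i^2, \qquad i = 1,\dots,k. \]
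It is non-singular because $k \geq 3$, and for $u = (1,\dots,1)$ its solution is $c_i = 1/(2k-2)$. Adding rational numbers to the $\theta_i$, we may assume them so close to $1$ that $u$ and $c$ are positive. The matrix of the form
\[ \sum_{i<j}(c_i + c_j)\Big(\frac{x_i}{u_i} - \frac{x_j}{u_j}\Big)^2 \]
is positive semi-definite, has unit diagonal and entries in $\mathbb Q(\theta_2,\dots,\theta_k)$, and has kernel $\mathbb Ru$. Glue these $m$ matrices to $B$ on disjoint sets of new indices. The resulting matrix $M$ has the required long zeros, and its entries lie in $K(M)$. Now apply Theorem \ref{main} to obtain an extremal 2-extension of $M$.
\end{proof}

If $B$ has algebraic entries, then by the primitive element theorem one additional zero with a support of cardinality three suffices. If $B$ is strictly copositive and has three algebraically independent entries, then one such zero does not suffice.

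By \cite{H2,HP}, the extremal matrices with all minimal zero supports of cardinality two can be recognized in polynomial time. Our last result shows that this fails for every larger cardinality, unless P $=$ NP. Recall that DP is the class of intersections of a language in NP with a language in co-NP. Deciding whether the clique number $\omega(G)$ of a graph equals a given integer $m$ is DP-complete \cite{PY}.

\begin{corollary} \label{complexity}
(a) Deciding whether a rational symmetric matrix is extremal copositive is DP-complete.

(b) For fixed $k \geq 3$, deciding whether it is extremal copositive with all minimal zero supports of cardinality $k$ is co-NP-complete.
\end{corollary}

\begin{proof}
Copositivity is in co-NP \cite{MK}. For copositive $A$, a set $I$ is a minimal zero support if and only if $A_I$ is positive semi-definite with kernel spanned by a positive vector. This can be tested in polynomial time. By Theorem \ref{criterion}, extremality of a non-zero matrix in ${\cal C}^n$ is certified by at most $n(n+1)/2$ such sets whose equations in \eqref{system} leave a one-dimensional solution space. So (a) is in DP. In (b), a minimal zero support of the wrong cardinality certifies a negative answer. If there is none, then \eqref{system} can be set up in polynomial time by inspecting all sets of size $k$. So (b) is in co-NP.

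For hardness, let $G$ be a graph and $m \geq 1$. Adding two vertices adjacent to all others and increasing $m$ by two, we may assume that $m \geq 3$ and that $G$ has an edge. For $t \in (-1,0)$ let $B(t)$ have the entry $t$ on the edges of $G$ and $1$ elsewhere. By Lemma \ref{clique}, $B(t)$ is copositive if and only if $1 + (\omega(G)-1)t \geq 0$, and it has no zeros if this inequality is strict. The rules for the entries in the proofs of Lemmas \ref{odd} and \ref{three} can be applied to $B(t)$ whether or not it is copositive. If it is not, then neither is the result.

(a) Take $t = -1/(m-1)$, and build $A$ from $B(t)$ as in Lemma \ref{odd}, which takes polynomial time. If $\omega(G) > m$, then $A$ is not copositive. If $\omega(G) < m$, then $t \notin K(B(t)) = \{-1,0,1\}$, so $A$ is not extremal by Theorem \ref{main}. If $\omega(G) = m$, then the indicator vector of a largest clique is a zero, so every $f[A] \in F(A)$ satisfies $f(1) + (m-1)f(t) = 0$. The entries of $A$ are $\pm1$ and $\pm t$, so $A$ is exposed.

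(b) Choose a rational $s$ of polynomial size such that the number $t$ in \eqref{s} satisfies $-1/(m-1) < t < -1/m$. Building $A$ from $B(t)$ as in Lemma \ref{three} gives a rational matrix in polynomial time. If $\omega(G) > m$, it is not copositive. If $\omega(G) \leq m$, then $B(t)$ is copositive without zeros, so $A$ is extremal with all minimal zero supports of cardinality $k$. Deciding whether $\omega(G) \leq m$ is co-NP-hard.
\end{proof}

Theorem \ref{main} describes the principal submatrices of extremal matrices, and does not list the extreme rays of a fixed order. For the extremal matrices whose minimal zero supports all have the same cardinality $k$, it gives the following description of the principal submatrices with unit diagonal. If $k = 2$, they are exactly the copositive $\{-1,0,1\}$ matrices. If $k \geq 3$, they are exactly the normalized matrices having no minimal zero support of another cardinality.

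\end{document}
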